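# Four Hypotheses and the Cost of Weak Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting builds an accurate classifier by taking a vote among simple ones. Brukhim, Hazan, Moran, Mukherjee and Schapire showed that this is expensive when the number $k$ of classes is large: a booster that calls an agnostic weak learner $T$ times must, in some call, supply $\Omega(k/T)$ examples or demand excess error $O(T/k)$. Their proof uses a base class that grows with the inverse of the margin, a perturbed voting distribution, and reductions to two search games.

We give a short proof in which the hard instance has two points and four hypotheses. It has margin $1/4$ and Natarajan dimension $1$, and it forces error $1/2$ even on a booster that knows the target distribution. A single lemma treats both resampling and reweighting. A second application of that lemma handles the large margins that the original construction does not reach, and gives the theorem with its stated constants over its whole parameter range.

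## 1 Introduction

A boosting algorithm repeatedly asks a weak learner for simple prediction rules and then lets those rules vote [7]. When there are many classes, one would like the cost of this process to grow slowly with their number $k$.

Brukhim et al. [3] studied this question for a weak learner that approximately minimizes classification error over a base class. They assumed that some plurality vote over the class predicts the target with a positive margin. In this setting a booster needs only logarithmically many training examples in $k$. Their main result, Theorem 7 of [3], shows that its interaction with the weak learner must nevertheless cost polynomially much in $k$. This note gives a simpler proof of that theorem.

### 1.1 Contributions

**A Two-Point Instance.** The proof rests on the following table, in which $L$ is a label unknown to the booster.

| point | target | $c_1$ | $c_2$ | $h_1$ | $h_2$ |
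|:-:|:-:|:-:|:-:|:-:|:-:|
| $a$ | 1 | 1 | 2 | 1 | $L$ |
| $b$ | 2 | 1 | 2 | $L$ | 2 |

The unweighted vote of the four hypotheses is correct, whereas every vote of $c_1$ and $c_2$ is constant. These two observations replace the construction in [3, Section C.1], together with the choice of weights and the case analysis in its Lemma 12. The two "finder-chooser" games and their reductions are replaced by one lemma about the booster itself. The conclusion is also stronger, since the forced error no longer shrinks with the margin.

**The Full Range of Margins.** Theorem 7 of [3] asserts error greater than $2\gamma$ at margin $\gamma/2$, for every $\gamma\in(0,1/2)$. Its proof uses $1/(2\gamma)$ points, so it requires $\gamma\le1/4$, and it yields error at least $2\gamma$. It has two features that the statement does not demand: the base class has constant dimension, and the booster may know the target. The table alone gives all of this.

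To obtain the statement exactly as printed, we add a short argument for $\gamma\ge1/4$, which uses a large class and an unknown target. Appendix B, which is not needed for the theorem, examines whether the two extra features can be kept in this range. Both can be kept for $\gamma<2/5$. For $\gamma>2/5$, the statement is false for boosters that know the target.

### 1.2 Related work

The closest work is [3], and we know of no other proof of its lower bound. We retain three of its ideas: a uniformly random hidden label, a weak learner that withholds the hypotheses using that label, and a simulation in which the search never succeeds.

The two constant classifiers on two differently labeled points are the example by which Mukherjee and Schapire [6] showed that beating random guessing does not suffice for multiclass boosting; see also [7, Chapter 10] and [1, Section 2]. Our observation is that two hidden hypotheses make this example realizable with a constant margin. Hiding a random target inside the base class, as we do for $\gamma\ge1/4$, is a familiar device in lower bounds for boosting [4, 5].

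The restriction to plurality votes matters. Brukhim, Hanneke and Moran [2] removed the dependence on $k$ by allowing other aggregation rules, and Brukhim, Daniely, Mansour and Moran [1] did so under a different weak learning condition.

## 2 Background

The domain $\mathcal X$ is finite or countable, and the label set is $[k]=\{1,\dots,k\}$. For a distribution $Q$ on $\mathcal X\times[k]$, write
$$Q[h]=\mathbb P_{(x,y)\sim Q}[h(x)=y],\qquad \operatorname{err}_Q(h)=1-Q[h].$$
The *plurality vote* of a distribution $\lambda$ on hypotheses predicts $\arg\max_\ell \mathbb P_{h\sim\lambda}[h(x)=\ell]$ at $x$. As in the proof of [3, Lemma 12], ties are resolved by an arbitrary order that is the same at all points.

**Definition 1** (*realizability*). A distribution $\mathcal D$ is *$\mu$-realizable* by $\mathcal H\subseteq[k]^{\mathcal X}$ if, for every finite subset of its support, some distribution $\lambda$ on $\mathcal H$ satisfies
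$$\mathbb P_{h\sim\lambda}[h(x)=y]-\mathbb P_{h\sim\lambda}[h(x)=\ell]\ge\mu$$
for all $(x,y)$ in that subset and all $\ell\ne y$.

The *Natarajan dimension* $d_N(\mathcal H)$ is the largest $n$ such that the restriction of $\mathcal H$ to some $n$ points contains a product of $n$ two-element label sets.

## 3 Lower Bounds

### 3.1 Model definition

We use the model of [3, Section 5.1]. An *instance* consists of a base class $\mathcal H$, a weak learner $\mathcal W$ for it, and a target distribution $\mathcal D$. The booster $B$, including its sample size $m$, is fixed before the instance is chosen.

The booster receives $S\sim\mathcal D^m$ and an independent random string $\mathcal R$, and is otherwise deterministic. It knows the domain and the parameters, but reaches $\mathcal H$ only through calls to $\mathcal W$. Its output $\bar h_B$ is a plurality vote of the hypotheses returned. Calls take one of two forms.

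1. **Boosting-by-reweighting.** The booster submits a distribution $Q$ on $\mathcal X\times[k]$ and a tolerance $\epsilon$. It receives an *$\epsilon$-optimal* hypothesis, that is, an $h\in\mathcal H$ with $Q[h]\ge\sup_{h'\in\mathcal H}Q[h']-\epsilon$.

2. **Boosting-by-resampling.** The booster submits $m^w\ge1$ labeled examples and receives an empirical risk minimizer. The examples may be generated in any way, and the coins used are part of $\mathcal R$. We regard this as a call $(Q,\epsilon)$ in which $Q$ is the empirical distribution and $\epsilon=0$.

The classes we construct are finite, so their empirical risk minimizers are agnostic PAC learners, by Hoeffding's inequality and a union bound.

A booster is *$(T,\theta)$-limited* if it makes at most $T$ calls, each with $\epsilon>\theta$ (reweighting) or $m^w<1/\theta$ (resampling). We also consider *informed* boosters, which are given $\mathcal D$ as an additional input.

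### 3.2 Results

**Theorem 2** (**Lower bound: two points**). *Let $k\ge3$, $T\ge1$ and $\theta>0$. For every $(T,\theta)$-limited booster $B$, informed or not, there is an instance with $|\mathcal X|=2$, $|\mathcal H|=4$, $d_N(\mathcal H)=1$ and a $\frac14$-realizable $\mathcal D$, such that*
$$\mathbb P_{S,\mathcal R}\left[\operatorname{err}_{\mathcal D}(\bar h_B)\ge\tfrac12\right]\ge1-\frac{T}{(k-2)\theta}.$$

The next statement is Theorem 7 of [3].

**Theorem 3** (**Lower bound: all margins**). *Let $\gamma\in(0,1/2)$, $k>2/\gamma$, $T\ge1$ and $\theta=\frac{2T}{k-1/\gamma-1}$. For every $(T,\theta)$-limited booster $B$, there are a class $\mathcal H$, an agnostic PAC learner $\mathcal W$ for it, and a $\frac\gamma2$-realizable $\mathcal D$, such that*
$$\mathbb P_{S,\mathcal R}\left[\operatorname{err}_{\mathcal D}(\bar h_B)>2\gamma\right]\ge\tfrac12.$$

Letting $\theta$ increase to $1/m^w$ in Theorem 2 gives the trade-off between calls and examples.

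**Corollary 4** (**Trade-off**). *Suppose that a booster makes at most $T$ calls, each on at most $m^w$ examples. If it attains error below $1/2$ with probability at least $1/2$ on every instance of the kind in Theorem 2, then $Tm^w\ge(k-2)/2$. In particular, $\max\{T,m^w\}=\Omega(\sqrt k)$.*

### 3.3 Proof overview

In the table, $h_i$ can outperform $c_i$ only on examples labeled $L$. The weak learner can therefore answer with a constant unless the query gives label $L$ mass greater than $\theta$.

Now run the booster, answering every query with the better constant. The resulting queries do not depend on $L$, and together they give mass greater than $\theta$ to at most $T/\theta$ labels. For every other choice of $L$, this run is the real one, and the booster outputs a constant. Appendix A contains the complete proofs.

## 4 Conclusion

The polynomial cost of multiclass boosting by plurality votes already appears with two points, four hypotheses and a constant margin. In this instance the booster can easily obtain a correct hypothesis for each point. The expense lies in finding hypotheses that make their mistakes with a different label, so that the incorrect votes are split.

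## References

[1] N. Brukhim, A. Daniely, Y. Mansour and S. Moran. Multiclass boosting: simple and intuitive weak learning criteria. *NeurIPS*, 2023.

[2] N. Brukhim, S. Hanneke and S. Moran. Improper multiclass boosting. *COLT*, PMLR 195:5433–5452, 2023.

[3] N. Brukhim, E. Hazan, S. Moran, I. Mukherjee and R. E. Schapire. Multiclass boosting and the cost of weak learning. *NeurIPS*, 2021.

[4] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. arXiv:2301.09627, 2023.

[5] X. Lyu, H. Wu and J. Yang. The cost of parallelizing boosting. arXiv:2402.15145, 2024.

[6] I. Mukherjee and R. E. Schapire. A theory of multiclass boosting. *Journal of Machine Learning Research* 14, 2013.

[7] R. E. Schapire and Y. Freund. *Boosting: Foundations and Algorithms*. MIT Press, 2012.

[8] J. P. Schmidt, A. Siegel and A. Srinivasan. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics* 8(2), 1995.

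## A Omitted proofs of Section 3

### A.1 The weak learner

Fix a finite domain and a nonempty class $\mathcal G$, consisting of the hypotheses we are willing to reveal. For $\mathcal H\supseteq\mathcal G$, put
$$\Delta_{\mathcal H}(Q)=\max_{h\in\mathcal H}Q[h]-\max_{g\in\mathcal G}Q[g]\ \ge0.$$

**Lemma 5.** *Let $B$ be $(T,\theta)$-limited. Draw $(\mathcal H,\mathcal D)$ at random from a finite family with $\mathcal H\supseteq\mathcal G$, and then draw $S\sim\mathcal D^m$. Suppose that*
$$\mathbb P\left[\Delta_{\mathcal H}(Q)>\theta\mid S\right]\le p$$
*for every possible value of $S$ and every fixed $Q$. Then, for some pair in the family and some weak learner for it, $B$ receives only members of $\mathcal G$ with probability at least $1-Tp$. If $\mathcal D$ is the same throughout the family, $B$ may be informed.*

*Proof.* Let $g_Q$ be the first maximizer of $Q[\cdot]$ in a fixed ordering of $\mathcal G$. On a call $(Q,\epsilon)$, the learner returns $g_Q$ if $\Delta_{\mathcal H}(Q)\le\epsilon$, and a maximizer in $\mathcal H$ otherwise. Its answer is always $\epsilon$-optimal, so it is valid in both models.

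Every call of $B$ with $\Delta_{\mathcal H}(Q)\le\theta$ is answered by $g_Q$. Under reweighting, this holds because $\theta<\epsilon$. Under resampling, $\Delta_{\mathcal H}(Q)$ is an integer multiple of $1/m^w>\theta$, and hence is zero.

Condition on $S$ and $\mathcal R$. Simulate $B$ for at most $T$ calls, answering each query $Q$ by $g_Q$. The simulated queries $Q_1,Q_2,\dots$ are determined by $S$ and $\mathcal R$. By a union bound, with probability at least $1-Tp$ they all satisfy $\Delta_{\mathcal H}(Q_t)\le\theta$. In that event the real run equals the simulated run, by induction on $t$. Averaging over $S$ and $\mathcal R$, and then fixing the best pair $(\mathcal H,\mathcal D)$, proves the lemma. $\square$

### A.2 Proof of Theorem 2

Let $\mathcal X=\{a,b\}$, and let $\mathcal D$ be uniform on $\{(a,1),(b,2)\}$. Write a hypothesis $h$ as the pair $(h(a),h(b))$. Draw $L$ uniformly from $\{3,\dots,k\}$ and set
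$$c_1=(1,1),\qquad c_2=(2,2),\qquad h_1=(1,L),\qquad h_2=(L,2).$$
Let $\mathcal G=\{c_1,c_2\}$ and $\mathcal H=\{c_1,c_2,h_1,h_2\}$.

At each point the correct label gets two of the four votes, and any other label gets at most one. Thus $\mathcal D$ is $\frac14$-realizable. The four hypotheses take three values at $a$, so they do not form a product of two-element sets, and $d_N(\mathcal H)=1$.

The hypothesis $h_i$ agrees with $c_i$ except where it predicts $L$. Hence
$$\Delta_{\mathcal H}(Q)\le\mathbb P_{(x,y)\sim Q}[y=L].$$
At most $1/\theta$ labels have mass greater than $\theta$ under $Q$, and $L$ is independent of $S$. So Lemma 5 applies with $p=\frac1{(k-2)\theta}$. Every vote of members of $\mathcal G$ is a constant function, and has error at least $1/2$. $\square$

### A.3 Proof of Theorem 3

Since $0<k-1/\gamma-1<k-2$, we have $(k-2)\theta>2T$. For $\gamma<1/4$ the claim therefore follows from Theorem 2, because $1/2>2\gamma$ and $1/4\ge\gamma/2$.

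For $\gamma\ge1/4$, take a finite domain with $|\mathcal X|>Tm/(1-2\gamma)$. Let $\mathcal G$ consist of the functions that equal $k$ at all but at most $m$ points. Draw $f:\mathcal X\to[k-1]$ uniformly, let $\mathcal H=\mathcal G\cup\{f\}$, and let $\mathcal D$ be uniform on the graph of $f$. This distribution is $1$-realizable.

Some member of $\mathcal G$ agrees with $f$ at all points of $S$, so
$$\Delta_{\mathcal H}(Q)\le\sum_{x\text{ not in }S}Q(x,f(x)).$$
Given $S$, each $f(x)$ in this sum is uniform on $[k-1]$, so the sum has mean at most $1/(k-1)$. By Markov's inequality, Lemma 5 applies with $p=\frac1{(k-1)\theta}<\frac1{2T}$. A vote of at most $T$ members of $\mathcal G$ predicts the incorrect label $k$ at all but at most $Tm$ points. Its error is therefore at least $1-Tm/|\mathcal X|>2\gamma$. $\square$

## B Informed boosters and large margins

The proof of Theorem 3 is complete. This appendix considers a strengthening of it, which Theorem 2 already gives for $\gamma<1/4$.

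**Proposition 6.** *For $\gamma<2/5$, Theorem 3 holds for informed boosters, with $d_N(\mathcal H)$ bounded by a function of $\gamma$ alone. For $\gamma>2/5$, it fails for informed boosters when $T=1$ and $k$ is large enough.*

*Proof.* Suppose first that $\gamma>2/5$. If $\mathcal D$ is $\frac\gamma2$-realizable, then averaging over $\lambda$ in Definition 1, for finite sets of mass tending to $1$, gives $\sup_{h\in\mathcal H}\mathcal D[h]\ge\gamma/2$. A booster that makes the single call $(\mathcal D,2\theta)$ and outputs the answer thus has error at most $1-\gamma/2+2\theta$. This is below $2\gamma$ for large $k$.

Now suppose that $\gamma<2/5$, and set
$$M=\min\left\{k,\left\lceil\frac{8}{2-5\gamma}\right\rceil\right\},\qquad d=\lceil\log_2(5M)\rceil.$$

**The construction.** Let $\mathcal X$ consist of five equal blocks $X_1,\dots,X_5$, large enough that $Td/|\mathcal X|<4/5-2\gamma$. Under $\mathcal D$, the point is uniform and its label is the index of its block; note that $k>5$. Let $\mathcal G$ consist of the functions that equal some constant in $[5]$ at all but at most $d$ points.

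Draw $r:\mathcal X\to[k]$ uniformly. Form $\mathcal H$ by adding to $\mathcal G$ the hypotheses
$$h_{i,s}(x)=\begin{cases}i,&x\in X_i,\\ r(x)+s \pmod k,&x\notin X_i,\end{cases}\qquad i\in[5],\ s\in[M].$$

**Margin.** Take the uniform vote of the $h_{i,s}$. At a point of $X_j$, those with $i=j$ give weight $1/5$ to the correct label. The others spread weight $4/5$ evenly over $M$ labels. The margin is therefore $1/5\ge\gamma/2$ if $M=k$, and at least $\frac15-\frac4{5M}\ge\gamma/2$ otherwise.

**Dimension.** Consider a product of $n$ two-element label sets on $n$ points. Each of its members realized by $\mathcal G$ is described by a constant and at most $d$ of the $2n$ point-label pairs. Thus $n=d_N(\mathcal H)$ satisfies $2^n\le5M+5(2n+1)^d$, which bounds it in terms of $\gamma$.

**Hiding the hypotheses.** Fix $Q$, $i$ and $s$. For $x\notin X_i$, let $Z_x=Q(x,h_{i,s}(x))$. These variables are independent and nonnegative, and $\sum_x\mathbb E Z_x\le1/k$. Let $U$ be their sum after the $d$ largest are removed. The member of $\mathcal G$ that copies $h_{i,s}$ at those $d$ points and equals $i$ elsewhere has accuracy at least $Q[h_{i,s}]-U$.

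We bound $U$ by a symmetric-polynomial moment, a technique used for example in [8]:
$$U^{d+1}\le\sum_{x_0,\dots,x_d\text{ distinct}}Z_{x_0}\cdots Z_{x_d}.$$
To see this, sum over $x_d$ first, then over $x_{d-1}$, and so on. Each sum omits at most $d$ terms, so it is at least $U$. Independence now gives $\mathbb E\,U^{d+1}\le k^{-(d+1)}$. By Markov's inequality, a union bound over $(i,s)$, and $k\theta\ge2T$,
$$\mathbb P[\Delta_{\mathcal H}(Q)>\theta]\le\frac{5M}{(k\theta)^{d+1}}\le\frac{2^d}{(2T)^{d+1}}\le\frac1{2T}.$$
Since $\mathcal D$ is fixed and $S$ is independent of $r$, Lemma 5 applies to informed boosters with $p=1/(2T)$.

**Error.** A vote of at most $T$ members of $\mathcal G$ is constant outside a set of at most $Td$ points. Its error is therefore at least $4/5-Td/|\mathcal X|>2\gamma$. $\square$
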